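# Exact On-Grid Identifiability Limits for Slow Time Phase Coded MIMO Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—A MIMO radar with $N_T\ge2$ transmitters, $N_R$ receivers and $N_P$ slow time coded pulses collects $N_RN_P$ samples per range bin. We ask how many targets the best antenna placement and the best code can always identify, for noiseless data on the standard grid of $N_TN_R$ angles and $N_P$ Doppler bins. This number is half the Kruskal rank of the sensing matrix, rounded down. We prove that the largest Kruskal rank over all linear arrays and all codes is exactly $N_P+(N_R-1)\min(N_T,N_P)$. On the standard uniform array it is exactly $N_P+N_R-1$. Random phase codes attain both values, the larger one after almost any displacement of the transmitters. For dithered Doppler division with $N_T$ dividing $N_P$, the two maxima are $N_TN_R$ and $N_T+N_R-1$. For scenes of limited Doppler bandwidth, we determine three of these four maxima exactly and the remaining one within a factor of two.

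## I. INTRODUCTION

A MIMO radar whose transmit signals can be separated within each pulse acts as a receive array with $N_TN_R$ elements, and can identify many more targets than a phased array [1]. Slow time coding gives up this separation in return for simple waveforms. All transmitters send the same pulse, with phases that change from pulse to pulse. In Doppler Division Multiple Access (DDMA) the phases are linear ramps, whose order and initial values can be dithered to remove ambiguities [2]. In slow time Code Division Multiple Access (ST-CDMA) they are independent and random [3]. Sugavanam, Ertin, Anitori and van Rossum [4] describe both schemes as projections of the virtual array data. They state that any fixed scene with $s$ targets is recoverable when $N_RN_P$ exceeds $s$ by a polylogarithmic factor.

Counting samples can be misleading here. For fast time Gaussian waveforms, Strohmer and Friedlander [5] obtain the full factor $N_R$ for random supports. Dorsch and Rauhut [6] show that this factor is absent from the restricted isometry property of the same model, and recover it for balanced supports. Exact identifiability conditions are known for separable waveforms [7] and, in the work of Rajamäki and Pal [8], for targets in a single delay-Doppler cell. For one antenna, Liu et al. [9] find the spark of randomly phase coded pulses under range ambiguity. With one receiver, phase dithered DDMA reduces to a finite Gabor system, which generically has full spark [10], [11]. These results do not determine what additional receivers contribute when transmitters and Doppler shifts share the same pulses.

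The noiseless data in one range bin are $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x$ lists the amplitudes on the angle-Doppler grid. The Kruskal rank $\kappa$ is the largest number such that every $\kappa$ columns of $\mathbf A$ are linearly independent. For an underdetermined system, distinct scenes with at most $s$ targets always give distinct data if and only if $2s\le\kappa$ [12]. The number of rows gives $\kappa\le N_RN_P$. The usual lower bound for Khatri-Rao products [13] yields at most $N_P$, since each receive steering vector is repeated across Doppler bins.

In this paper, we maximize $\kappa$ over the code and the antenna positions. For $N_T\ge2$ and the grid of [4], the maxima are as follows. The last row assumes that $N_T$ divides $N_P$.

| | Uniform array of [4] | All linear arrays |
|---|---|---|
| All slow time codes | $N_P+N_R-1$ | $N_P+(N_R-1)\min(N_T,N_P)$ |
| Dithered DDMA | $N_T+N_R-1$ | $N_TN_R$ |

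For example, $N_T=12$, $N_R=16$ and $N_P=120$ give 1920 samples. On the uniform array the best code identifies 67 targets and the best dithered DDMA identifies 13. On the best array these numbers are 150 and 96. We also give the dependence on Doppler bandwidth, and show that the guarantee of [4] needs a restriction on the scene.

## II. SYSTEM MODEL

The transmitters and receivers lie on a line, at positions $\tau_0,\dots,\tau_{N_T-1}$ and $\rho_0,\dots,\rho_{N_R-1}$ measured in half wavelengths. Let $N_\theta=N_TN_R$. The angle grid consists of the $N_\theta$ points $\theta_u=2u/N_\theta\in[-1,1)$ with integer $u$.

The scene occupies the Doppler bins $v=0,\dots,N_D-1$, so $N_D/N_P$ is the ratio of Doppler bandwidth to pulse repetition frequency. The grid of [4] has $N_D=N_P$. If $N_P\ge N_TN_D$, Doppler offsets separate the transmitters completely. We therefore assume throughout that

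$$N_D\le N_P<N_TN_D, \tag{1}$$

and we put $G=N_P-N_D+1$. Note that $1\le G\le(N_T-1)N_D$.

Let $\mathbf x_v\in\mathbb C^{N_\theta}$ hold the amplitudes in Doppler bin $v$, with $\mathbf x_v=\mathbf 0$ outside the band. Define

$$\mathbf a_u=\big(e^{j\pi\rho_r\theta_u}\big)_{r=0}^{N_R-1},\qquad \mathbf M(\tau)\mathbf z=\sum_u z_u\,e^{j\pi\tau\theta_u}\,\mathbf a_u .$$

With $\omega=e^{j2\pi/N_P}$ and the code $c_{p,i}=e^{j\phi(p,i)}$, pulse $p\in\mathbb Z_{N_P}$ returns

$$\mathbf y_p=\sum_{i=0}^{N_T-1}c_{p,i}\,\mathbf M(\tau_i)\,\hat{\mathbf x}_p,\qquad \hat{\mathbf x}_p=\sum_v\omega^{pv}\mathbf x_v . \tag{2}$$

This defines $\mathbf A$. The *uniform array* has $\rho_r=r$ and $\tau_i=N_Ri$, so that

$$[\mathbf M(\tau_i)\mathbf z]_r=\sum_u z_u\,\eta_u^{\,r+N_Ri},\qquad \eta_u=e^{j2\pi u/N_\theta}. \tag{3}$$

When $\rho_r=r$, any $N_R$ of the vectors $\mathbf a_u$ form an invertible Vandermonde matrix.

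In ST-CDMA the phases $\phi(p,i)$ are independent and uniform. For dithered DDMA we assume $N_P=JN_T$ with integer $J$, and

$$c_{p,i}=\gamma_i\,e^{j2\pi p\sigma(i)/N_T},$$

where $\gamma_i=e^{j\phi_i}$ is the phase dither and the permutation $\sigma$ is the frequency dither. The transformed data $\tilde{\mathbf y}_k=N_P^{-1}\sum_p\omega^{-pk}\mathbf y_p$ are then

$$\tilde{\mathbf y}_k=\sum_i\gamma_i\,\mathbf M(\tau_i)\,\mathbf x_{k-J\sigma(i)},\qquad k\in\mathbb Z_{N_P}. \tag{4}$$

This system splits according to $k \bmod J$. The block of residue zero is the dithered DDMA system with $N_T$ pulses and $N_F=\lceil N_D/J\rceil$ Doppler bins, and every other block is a column submatrix of it. By (1), $2\le N_F\le N_T$. Hence for dithered DDMA the replacement

$$(N_P,N_D)\longrightarrow(N_T,N_F) \tag{5}$$

preserves both $\kappa$ and (1).

We repeatedly use the following *genericity principle*. If a submatrix of $\mathbf A$ has rank at least $n$ for one complex choice of the positions and of the $c_{p,i}$ (or the $\gamma_i$), then it has rank at least $n$ for almost all real positions and phases. Indeed, zero code entries can be perturbed, and every nonzero entry is $e^{j\phi}$ for a complex $\phi$. The relevant minor is thus a nonzero entire function of the positions and phases, and its real zeros form a null set. Some parameters may be held fixed, and finitely many rank conditions can be imposed at once.

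## III. RECOVERY GUARANTEES

We begin with the upper bounds. They come from scenes whose returns appear to the receivers to arrive from a single direction.

**Lemma 1:** For every array and every complex code,

$$\kappa\le N_P+(N_R-1)\min\Big(N_P,\;N_T\Big\lceil\frac{G}{N_T-1}\Big\rceil\Big). \tag{6}$$

For the uniform array and every complex code,

$$\kappa\le N_P+(N_R-1)G. \tag{7}$$

In each case one fixed set of columns, of size one more than the bound, is dependent for all codes.

*Proof:* Any $N_RN_P+1$ columns are dependent, which gives the first term of the minimum.

Call a scene *aligned* if $\mathbf M(\tau_i)\mathbf x_v\in\mathbb C\mathbf a_0$ for all $i$ and $v$. By (2), the data of aligned scenes lie in a space of dimension $N_P$. Each of the $N_D$ cells with $u=0$ is an aligned scene. Since $N_D+G=N_P+1$, a dependence follows once we find $G$ independent aligned scenes that avoid $u=0$.

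For (6), let $m=\lceil G/(N_T-1)\rceil\le N_D$ and write $G=G_1+\dots+G_m$ with $1\le G_l\le N_T-1$. In the $l$th Doppler bin select $(N_R-1)N_T+G_l\le N_\theta-1$ nonzero angles. Alignment imposes $(N_R-1)N_T$ linear conditions on this bin, so it leaves at least $G_l$ dimensions. The total number of cells used is $N_P+1+(N_R-1)N_Tm$.

For (7), consider a nonzero residue $b$ modulo $N_T$. The $N_R$ vectors $\mathbf a_u$ with $u\equiv b$ form a basis, so some $\mathbf z$ supported on these angles has $\sum_u z_u\mathbf a_u=\mathbf a_0$. By (3), $\mathbf M(\tau_i)\mathbf z=e^{j2\pi ib/N_T}\mathbf a_0$. Placing $\mathbf z$ in bin $v$ therefore gives an aligned scene, and different pairs $(b,v)$ give disjoint supports. Choosing $G$ pairs uses $N_D+N_RG=N_P+1+(N_R-1)G$ cells in total. ∎

The next lemma will show that (7) is attained. Its proof adapts the consecutive index monomial of Malikiosis [11] to blocks of $N_R$ rows that share one variable.

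**Lemma 2:** Let $U_0,\dots,U_{n-1}$ be finite sets of nonzero complex numbers with $\sum_v\lceil|U_v|/N_R\rceil\le n$. Write $[k]$ for the residue of $k$ in $\{0,\dots,n-1\}$. Consider the matrix with rows $(r,k)$, $0\le r<N_R$, $0\le k<n$, columns $(\eta,v)$, $\eta\in U_v$, and entries

$$\gamma_{[k-v]}\;\eta^{\,r+N_R[k-v]}. \tag{8}$$

Its columns are independent for some $\boldsymbol\gamma\in\mathbb C^n$.

*Proof:* Enlarge the sets so that $|U_v|=N_Rm_v$ with integers $m_v$ summing to $n$. Put $s_v=m_0+\dots+m_{v-1}$. A common cyclic shift of $k$ and $v$ preserves (8). Shifting the origin to an index that minimizes $s_v-v$, we may assume $s_v\ge v$ for all $v$.

Expand the determinant along the column groups. Each term corresponds to an assignment $\nu(r,k)$ of rows to groups that gives $N_Rm_v$ rows to group $v$. Its monomial is $\prod_{r,k}\gamma_{[k-\nu(r,k)]}$.

Let $\nu_0$ assign the rows with $s_v\le k<s_{v+1}$ to group $v$. Then $k\ge\nu_0(r,k)$, and the exponents $r+N_R(k-v)$ in each group are consecutive integers. The coefficient of this term is therefore a nonzero multiple of a product of Vandermonde determinants.

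Suppose that $\nu$ gives the same monomial. The sum $\sum(k-\nu)$ over all rows is the same for every assignment, so

$$\sum[k-\nu]=\sum(k-\nu_0)=\sum(k-\nu).$$

This forces $k\ge\nu$ in every row. Equality of the monomials now gives $\sum(k-\nu)^2=\sum(k-\nu_0)^2$, and hence $\sum k\nu=\sum k\nu_0$.

If two rows with $k<k'$ are assigned to groups $v>v'$, exchanging them strictly increases $\sum k\nu$. The only assignment without such a pair is $\nu_0$, so it is the unique maximizer. Thus $\nu=\nu_0$, and the determinant is a nonzero polynomial. ∎

We now free the transmitter positions. A transmitter at a new position removes as many dimensions as possible from any remaining ambiguity.

**Lemma 3:** Let $\rho_r=r$. For every subspace $Z\subseteq\mathbb C^{N_\theta}$ there is a complex $\tau$ with $\dim\mathbf M(\tau)Z=\min(N_R,\dim Z)$.

*Proof:* Choose a basis $\mathbf z^{(l)}$ of $Z$ whose last nonzero entries equal one and occur at distinct indices $u_l$. As $t\to+\infty$,

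$$e^{-t\theta_{u_l}}\,\mathbf M(-jt/\pi)\,\mathbf z^{(l)}\longrightarrow\mathbf a_{u_l}.$$

The limit vectors have rank $\min(N_R,\dim Z)$, so this rank is reached for large $t$. ∎

Applying Lemma 3 successively to the common kernel of the preceding transmitters shows that, for generic positions,

$$\bigcap_{i=0}^{N_T-1}\ker\mathbf M(\tau_i)=\{\mathbf 0\}. \tag{9}$$

Only $N_T$ new positions are available, while $N_P$ may be much larger. The cyclic symmetry of the pulse train accounts for the remaining pulses.

**Lemma 4:** Let $\rho_r=r$. For almost all transmitter positions and phases,

$$\kappa\ge N_P+(N_R-1)\min(N_T,N_P).$$

*Proof:* Fix a set $S$ of cells and let $X$ be the space of scenes supported on $S$. For $Q\subseteq\mathbb Z_{N_P}$, let $f(Q)$ be the rank on $X$ of $\mathbf x\mapsto(\mathbf y_p)_{p\in Q}$, maximized over complex transmitter positions and codes. Let $h(Q)$ be the rank on $X$ of $\mathbf x\mapsto(\hat{\mathbf x}_p)_{p\in Q}$. By (2), $f\le h$.

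The map $\mathbf x_v\mapsto\omega^v\mathbf x_v$ preserves $X$ and replaces $\hat{\mathbf x}_p$ by $\hat{\mathbf x}_{p+1}$. Hence $f$ and $h$ are invariant under translation of $Q$.

Suppose that $f(\mathbb Z_{N_P})<|S|$. Fix generic parameters that attain every $f(Q)$ and satisfy (9), and take a nonzero $\mathbf x^\circ\in X$ with zero data.

*Step 1: $f(Q)<h(Q)$ for every nonempty $Q$.* Otherwise equality holds for each translate $Q'$ of $Q$. The kernels of the two maps on $Q'$ are nested and have equal dimension, so they coincide. Thus $\hat{\mathbf x}^\circ_p=\mathbf 0$ for $p\in Q'$. The translates cover $\mathbb Z_{N_P}$, so $\mathbf x^\circ=\mathbf 0$, a contradiction.

*Step 2: $f(Q)=N_R|Q|$ whenever $|Q|\le N_T$.* One admissible complex code activates a different single transmitter on each pulse of $Q$. It gives $\mathbf y_p=\mathbf M(t_p)\hat{\mathbf x}_p$ with free positions $t_p$. Let $g(Q)\le f(Q)$ be the largest rank of this map.

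If the claim fails, choose a minimal $Q$ with $|Q|\le N_T$ and $g(Q)<N_R|Q|$. Choose positions that attain $g$ on all subsets of $Q$. For $q\in Q$, put

$$Z_q=\{\hat{\mathbf x}_q:\ \mathbf x\in X,\ \mathbf M(t_p)\hat{\mathbf x}_p=\mathbf 0\text{ for all }p\in Q\setminus\{q\}\}.$$

Minimality gives

$$g(Q)=N_R(|Q|-1)+\dim\mathbf M(t_q)Z_q .$$

The space $Z_q$ does not depend on $t_q$. By Lemma 3 and the maximality of $g(Q)$, the last term equals $\min(N_R,\dim Z_q)$. It is less than $N_R$, so $\mathbf M(t_q)$ is injective on $Z_q$.

Zero data on $Q$ therefore force $\hat{\mathbf x}_q=\mathbf 0$ for every $q\in Q$. Hence $g(Q)=h(Q)$, which contradicts Step 1.

*Step 3: $f(Q\cup\{q\})>f(Q)$ whenever $q\notin Q$.* Otherwise equality holds for every translate $(Q',q')$ of $(Q,q)$. Return to the fixed generic parameters, and replace the code of pulse $q'$ by the $i$th unit vector. The pulses in $Q'$ still have rank $f(Q')$, and the modified pulse cannot increase it. That pulse must therefore vanish on their kernel, which contains $\mathbf x^\circ$. Thus $\mathbf M(\tau_i)\hat{\mathbf x}^\circ_{q'}=\mathbf 0$ for all $i$ and $q'$. By (9), $\mathbf x^\circ=\mathbf 0$, a contradiction.

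With $n=\min(N_T,N_P)$, Steps 2 and 3 give

$$|S|>f(\mathbb Z_{N_P})\ge N_Rn+(N_P-n).$$

Every set of at most $N_P+(N_R-1)n$ columns is therefore independent for some parameters. The genericity principle completes the proof. ∎

This argument changes the code of individual pulses, which DDMA does not allow. For DDMA we use a two-sided analogue of Lemma 3. Let $\mathcal P$ be the space of polynomials of degree less than $N_R$, and define the bilinear forms

$$\langle\ell,\mathbf z\rangle_t=\sum_u\ell(\theta_u)\,e^{t\theta_u}z_u,\qquad \ell\in\mathcal P,\quad\mathbf z\in\mathbb C^{N_\theta}.$$

We need the following result of Gessel and Viennot [14]. If $0\le\mu_1<\dots<\mu_n$ and $0\le d_1<\dots<d_n$ are integers with $d_\alpha\le\mu_\alpha$ for all $\alpha$, then $\det\big[\binom{\mu_\alpha}{d_\beta}\big]>0$.

**Lemma 5:** Let $L\subseteq\mathcal P$ and $K\subseteq\mathbb C^{N_\theta}$ be subspaces, and suppose that $\langle\ell,\mathbf z\rangle_0=0$ for all $\ell\in\mathcal P$ and $\mathbf z\in K$. For all complex $t$ outside a discrete set, $\langle\cdot,\cdot\rangle_t$ has rank $\min(\dim L,\dim K)$ on $L\times K$.

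*Proof:* Passing to subspaces, assume that both dimensions equal $n$. The *order* of $\mathbf z\ne\mathbf 0$ is the least $\mu$ with $\sum_uz_u\theta_u^\mu\ne0$. It is finite because the angles are distinct, and on $K$ it is at least $N_R$.

By elimination, choose a basis $\mathbf z^{(\alpha)}$ of $K$ with orders $\mu_1<\dots<\mu_n$ and first nonzero moments equal to one. Choose a monic basis $\ell_\beta$ of $L$ with degrees $d_1<\dots<d_n<N_R$. Expanding the exponential gives

$$\langle\ell_\beta,\mathbf z^{(\alpha)}\rangle_t=\frac{t^{\mu_\alpha-d_\beta}}{(\mu_\alpha-d_\beta)!}\,\big(1+O(t)\big).$$

The determinant of the form is therefore

$$t^{\sum\mu_\alpha-\sum d_\beta}\left(\frac{\prod d_\beta!}{\prod\mu_\alpha!}\,\det\Big[\binom{\mu_\alpha}{d_\beta}\Big]+O(t)\right),$$

which is a nonzero entire function of $t$. ∎

The next proof eliminates one transmitter at a time. It is a subspace version of the lowest index elimination of Lawrence, Pfander and Walnut [10], with Lemma 5 in the role played there by Chebotarev's theorem.

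**Lemma 6:** For dithered DDMA with any $\sigma$, we have $\kappa\ge N_TN_R$ for almost all antenna positions and phase dithers.

*Proof:* By (5) we may take $N_P=N_T$. Relabeling the transmitters, we may take $\sigma$ to be the identity. Fix $N_TN_R$ columns, and let $K_v^0$ be the space of vectors supported on the selected angles of bin $v\in\mathbb Z_{N_T}$.

Put $\rho_r=r\varepsilon$. For $\varepsilon\ne0$, an invertible matrix independent of $u$ maps $\mathbf a_u$ to the vector with entries $\big((e^{j\pi\varepsilon\theta_u}-1)/(j\pi\varepsilon)\big)^r$. These entries tend to $\theta_u^r$ as $\varepsilon\to0$. By continuity and genericity, it suffices to make the square system (4) invertible with $(\theta_u^r)_r$ in place of $\mathbf a_u$.

Set $t_i=j\pi\tau_i$ and $L_k^0=\mathcal P$ for $k\in\mathbb Z_{N_T}$. The system is then the matrix of the bilinear form $\sum_i\gamma_iE_i$ on $\bigoplus_kL_k^0\times\bigoplus_vK_v^0$, where

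$$E_i\big((\ell_k),(\mathbf z_v)\big)=\sum_v\langle\ell_{v+i},\mathbf z_v\rangle_{t_i}.$$

For $i=0,\dots,N_T-1$, choose $t_i$ so that $\langle\cdot,\cdot\rangle_{t_i}$ has full rank on $L_{v+i}^i\times K_v^i$ for every $v$. Let $L_{v+i}^{i+1}$ and $K_v^{i+1}$ be its left and right kernels there.

These choices are possible. At the first step take $t_0=0$, which gives rectangular Vandermonde matrices. Every $K_v^1$ is then annihilated by all of $\mathcal P$ at $t=0$, so Lemma 5 applies at each later step.

Write $L^i=\bigoplus_kL_k^i$ and $K^i=\bigoplus_vK_v^i$. Then $L^{i+1}$ and $K^{i+1}$ are the two kernels of $E_i$ on $L^i\times K^i$, so $\dim L^i=\dim K^i$ for all $i$. Full rank at step $i$ means that $L_{v+i}^{i+1}$ or $K_v^{i+1}$ is zero. If some $K_v^{N_T}$ were nonzero, every $L_k^{N_T}$ would be zero, contradicting the equality of dimensions. Hence $L^{N_T}$ and $K^{N_T}$ are both zero.

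Finally, choose the $\gamma_i$ in decreasing order of $i$. Suppose that $F=\sum_{i'>i}\gamma_{i'}E_{i'}$ is nondegenerate on $L^{i+1}\times K^{i+1}$, which is vacuously true for $i=N_T-1$. In suitable bases of $L^i$ and $K^i$, the form $E_i$ has matrix $\operatorname{diag}(\mathbf I_n,\mathbf 0)$. The coefficient of $\gamma_i^n$ in $\det(\gamma_iE_i+F)$ is the determinant of $F$ on $L^{i+1}\times K^{i+1}$, which is nonzero. Some $\gamma_i$ therefore makes $\gamma_iE_i+F$ nondegenerate on $L^i\times K^i$. The case $i=0$ proves the lemma. ∎

We can now state the limits.

**Theorem 1:** Consider the on-grid model (2) under (1), with $G=N_P-N_D+1$.

(a) On the uniform array every code has $\kappa\le N_P+(N_R-1)G$, and ST-CDMA attains equality almost surely.

(b) Every array and code satisfy (6). For almost every array, and also for $\rho_r=r$ with almost all transmitter positions, ST-CDMA almost surely has

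$$\kappa\ge N_P+(N_R-1)\max\big(G,\min(N_T,N_P)\big). \tag{10}$$

If $G<N_T$, in particular if $N_D=N_P$, both bounds equal $N_P+(N_R-1)\min(N_T,N_P)$. Otherwise they differ by at most a factor of two.

(c) Let $N_T$ divide $N_P$ and put $N_F=\lceil N_TN_D/N_P\rceil$. On the uniform array every dithered DDMA code has

$$\kappa\le N_T+(N_R-1)(N_T-N_F+1).$$

Equality holds for almost every phase dither when $\sigma$ is the identity.

(d) Let $N_T$ divide $N_P$. On every array, dithered DDMA has $\kappa\le N_TN_R$. For every $\sigma$, equality holds for almost all arrays and phase dithers.

*Proof:* (a) The upper bound is (7). For the lower bound, use the complex code

$$c_{p,i}=\sum_{\substack{0\le q<N_P\\ q\equiv i\ (\mathrm{mod}\ N_T)}}\gamma_q\,\omega^{pq}.$$

Since $\eta_u^{N_RN_T}=1$, equations (2) and (3) show that the map $\mathbf x\mapsto\tilde{\mathbf y}$ has the entries (8) with $n=N_P$. Take at most $N_P+(N_R-1)G$ cells, and let $U_v$ be the set of nodes $\eta_u$ selected in bin $v$. At most $N_D$ bins are occupied, so

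$$N_R\sum_v\Big\lceil\frac{|U_v|}{N_R}\Big\rceil\le N_P+(N_R-1)(G+N_D)=N_R(N_P+1)-1 .$$

The sum of ceilings is thus at most $N_P$. Lemma 2 and genericity give the claim.

(b) The uniform array belongs to both families of arrays. Hence (a), Lemma 4 and genericity give (10). If $G<N_T$, the ceiling in (6) is one and $G\le\min(N_T,N_P)$, so the bounds agree. If $G\ge N_T$, then

$$N_T\Big\lceil\frac G{N_T-1}\Big\rceil\le\frac{N_T(G+N_T-2)}{N_T-1}\le2G .$$

(c) After the replacement (5), the upper bound is (7). When $N_P=N_T$, the code used in (a) is dithered DDMA with the identity permutation and complex $\gamma_i$. The same argument therefore gives equality.

(d) After (5), the matrix has $N_TN_R$ rows. Lemma 6 gives equality. ∎

The dependent sets in Lemma 1 do not vary with the code. They therefore also limit guarantees in which the scene is fixed before the code is drawn.

**Corollary 1:** Let $N_D=N_P$ and $N_T\ge2$, and fix an array. Put $s=N_P+N_R$ for the uniform array, and $s=N_P+(N_R-1)\min(N_T,N_P)+1$ otherwise. Fix any distribution of the code and of additive noise, independent of the scene, and any estimator. For all $R_0,\delta>0$, some scene with at most $s$ targets has $\ell_2$ estimation error above $R_0$ with probability at least $1-\delta$.

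*Proof:* Draw $\mathbf x$ with independent $\mathcal{CN}(0,B^2)$ entries on the set from Lemma 1. Given the code, choose a unit null vector $\mathbf w$ of $\mathbf A$ supported on that set. Then $\mathbf w^*\mathbf x$ is $\mathcal{CN}(0,B^2)$ and independent of the data. Its density is at most $1/(\pi B^2)$, so the error is at most $R_0$ with probability at most $R_0^2/B^2$. Take $B^2=R_0^2/\delta$. The bound holds on average over $\mathbf x$, and hence for some fixed $\mathbf x$. ∎

On the uniform array with $N_T=N_R=N_P=n$, this gives a scene with at most $2n$ targets that is not recovered from $n^2$ samples. Consequently [4, Lemma 5] cannot hold for arbitrary scenes as stated. The theorem of [15] invoked there requires independent rows, whereas the $N_R$ rows of one pulse share the same phases. Guarantees for random or balanced supports, of the kind in [5], [6], are not excluded.

## IV. CONCLUSION

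We determined the largest Kruskal rank of a slow time coded MIMO radar on the full angle-Doppler grid. On the uniform array each additional receiver raises it by one. With generic transmitter positions each receiver raises it by $\min(N_T,N_P)$, and no linear array or code does better. On the uniform array, each Doppler bin known to be empty adds exactly $N_R-1$ for as long as the system remains underdetermined. For full-band scenes and $N_P$ a multiple of $N_T$, dithered DDMA gains no Kruskal rank from pulses beyond the first $N_T$.

The lower bounds concern uniqueness from noiseless data. They supply neither an efficient decoder nor a noise margin, and the gain from displacing the transmitters becomes ill conditioned as the displacement tends to zero. We have also not closed the factor of two in Theorem 1(b) for $G\ge N_T$, or decided whether every frequency dither attains the bound in Theorem 1(c).
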